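\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}

\newenvironment{proof}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\diam}{\operatorname{diam}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\bf Local entropy and uniform convexity for processes on product index spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bednorz bounded the expected supremum of a process on $U\times T$ by a chaining functional of $T$ plus the largest sum of entropy numbers of a marginal process on $U$. We improve the second term in two ways, each with a converse. For arbitrary processes with integrable increments, local entropy numbers suffice. In the Gaussian case, a functional which is stable under bi-Lipschitz embeddings can serve as the second term if and only if it dominates a local entropy integral. Talagrand's $\gamma_2$ cannot, and we find the exact order of the loss. For processes linear on the unit ball of a $p$-uniformly convex space, the sum of entropy numbers can be replaced by their $\ell^{p/(p-1)}$ norm, with no assumption on tails. Such a bound holds on $\ell^p(F)$ exactly when $F$ has an equivalent $p$-uniformly convex norm. For linear processes on a Hilbert ball it follows that both terms may be chaining functionals.
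\end{abstract}

\section{Introduction}

Throughout, $U$ and $T$ are nonempty sets and $X(u,t)$, $(u,t)\in U\times T$, is a real or complex process with integrable increments. We call the marginal processes $u\mapsto X(u,t)$ its \textit{fibres}. An expected supremum means the supremum of the expected maxima over finite subsets. The letters $c,C$ stand for positive absolute constants, not always the same, and $\sim$ means comparability up to such constants. We write $(g_i)$ for independent standard Gaussian variables and $(\varepsilon_i)$ for independent symmetric signs.

The model for our problem is an inequality of Fernique \cite{Fer}. Let $\chi_i$, $i\in I$, be characters of a compact Abelian group, let $U$ consist of the sequences $(\chi_i(h))_{i\in I}$, and let $0\in T\subset\ell^2(I)$. Then
\begin{equation}\label{fer}
\E\sup_{u,t}\Big|\sum_iu_it_ig_i\Big|\le
C\Big(\E\sup_{t}\Big|\sum_it_ig_i\Big|+\sup_{t}\E\sup_{u}\Big|\sum_iu_it_ig_i\Big|\Big).
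\end{equation}
By the Bernoulli Theorem \cite{BL} the same is true for random signs. Starting from Talagrand's proof of (\ref{fer}) \cite[Theorem 3.3.1]{Tal}, Bednorz obtained the following general result, whose notation we recall in Section 2.

\begin{thm}[{\cite[Theorem 2.3]{Bed}}]\label{old}
For $\tau\ge4$,
$$
\E\sup_{x,y\in U\times T}|X(x)-X(y)|\le24\Big(\gamma^\tau_{X,U}(T)+\sup_{t\in T}\sum_{n\ge0}e_{n,t}\Big).
$$
\end{thm}

The first term is a generic chaining functional of $T$. The second is Dudley's bound for the worst fibre, $e_{n,t}$ being the entropy numbers of that fibre. Dudley's bound is sharp for stationary Gaussian fibres, which is why (\ref{fer}) follows, but it is not sharp even for ellipsoids. An example in \cite[Section 3]{Bed} shows that the two terms cannot both be replaced by chaining functionals of single marginals. We keep the first term and ask how far the second can be reduced.
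\smallskip

\noindent
Our first answer, Theorem \ref{local}, has the same generality as Theorem \ref{old}. It replaces $e_{n,t}$ by smaller, local numbers, and $24$ by $9$. For a Gaussian fibre the second term is then controlled by
\begin{equation}\label{intro}
\sup_{u\in U}\int_0^\infty\sqrt{\log N(B(u,16r),r)}\,dr,
\end{equation}
where $N(A,r)$ is the covering number of $A$ by balls of radius $r$. Theorem \ref{char} shows that any valid substitute which is stable under bi-Lipschitz embeddings must dominate (\ref{intro}), up to a constant, on \textit{every} finite metric space. In particular the expected supremum of a fibre is not a valid substitute. If the first term has a large coefficient $\lambda$, the factor lost in the worst case is of order $1+\log\log|U|/\log\lambda$ (Theorem \ref{loss}).
\smallskip

\noindent
To gain more one has to use structure shared by the fibres. Our second answer, Theorem \ref{convex}, concerns processes which are linear in $u$, where $U$ is the unit ball of a $p$-uniformly convex space. It replaces
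$$
\sum_ne_{n,t}\qquad\text{by}\qquad\Big(\sum_ne_{n,t}^{p'}\Big)^{1/p'},\qquad p'=\frac p{p-1},
$$
with a constant depending on the modulus of convexity. No independence, concentration or regular growth of moments is assumed. Theorem \ref{converse} shows that this bound on the ball of $\ell^p(F)$ characterizes the spaces $F$ with an equivalent $p$-uniformly convex norm. For linear processes on a Hilbert ball we deduce that the chaining functional of the fibres \textit{can} be used (Corollary \ref{hilbert}), and we apply this to sums of squares in empirical processes.
\smallskip

\noindent
Both upper bounds have ancestors in which $T$ is a point and all the distances are multiples $2^{n/\alpha}d$ of one metric. A local form of Dudley's inequality is given by van Handel \cite[Section 4.2]{vH2}, who also points to an earlier variant. The proof of Theorem \ref{local} combines the recursion behind his contraction principle \cite[Section 3.3]{vH2} with the choice of a best fibre in each cell, as in \cite{Tal,Bed}. The exponent $p'$ for a single uniformly convex body is due to Talagrand \cite[Section 4.1]{Tal}; see also \cite{vH1,vH2}. Those proofs use the geometric growth of the distances. Ours instead builds a martingale backwards in time.

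For families of fibres, the closest result to Theorem \ref{convex} that we know is that of Krahmer, Mendelson and Rauhut \cite{KMR} on $\sup_A\|A\xi\|_2$, where $\xi$ has independent subgaussian coordinates. The chain rules of Maurer \cite{Mau} and of Chu and Raginsky \cite{CR} also bound Gaussian and Bernoulli processes on products; see \cite{BMM} for a recent application. They need different data, namely the expected suprema of normalized \textit{differences} of two fibres.

\section{Upper bounds}

We use the setting of \cite[Section 2]{Bed}. Let $N_0=1$ and $N_n=2^{2^n}$ for $n\ge1$, so that $N_0\cdots N_n\le N_n^2$. A nested sequence of partitions $(\mathcal C_n)_{n\ge0}$ is \textit{admissible} if $|\mathcal C_n|\le N_n$. The cell containing $t$ is denoted by $C_n(t)$. Distances may vanish at distinct points.

For $x,y\in U\times T$ let $\bar q_n(x,y)$ be the least $q\ge0$ with
$$
\E\big(|X(x)-X(y)|-q\big)_+\le q/N_n .
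$$
This is the Luxemburg norm of $X(x)-X(y)$ for the convex function $N_n(z-1)_+$, and it is at most $2\|X(x)-X(y)\|_{2^n}$. Fix $\tau\ge4$ and a nondecreasing sequence of distances $q_n\ge\bar q_n$ on $U\times T$. Put $\rho_n=q_{n+\tau}$ and
$$
\rho_{n,t}(u,v)=\rho_n((u,t),(v,t)),\qquad
\rho_{n,U}(s,t)=\sup_{u\in U}\rho_n((u,s),(u,t)).
$$
With the infimum over admissible sequences of partitions of $T$, let
$$
\gamma^\tau_{X,U}(T)=\inf\sup_{t\in T}\sum_{n\ge0}\diam(C_n(t),\rho_{n,U}).
$$
For $A\subset U$ let $e_{n,t}(A)$ be the infimum of those $r$ for which $N_n$ closed balls of radius $r$ in $(U,\rho_{n,t})$ cover $A$, and put $e_{n,t}=e_{n,t}(U)$. A finite set $A$ has finitely many partitions, so it can be split into at most $N_n$ parts of diameter at most $2e_{n,t}(A)$.

In \cite{Bed} the marginal distances may be chosen separately. They always dominate the restrictions of $\bar q_n$, so Theorem \ref{old} is strongest for $q_n=\bar q_n$, and this choice is allowed here.

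Both proofs end with the following form of the chaining argument of \cite[Theorem 2.2]{Bed}.

\begin{lem}\label{chain}
Let $x_0,\ldots,x_k$ be random points of $U\times T$, possibly dependent on $X$. Suppose that for each $n<k$ the pair $(x_n,x_{n+1})$ takes at most $N_{n+1}^5$ values and $\rho_n(x_n,x_{n+1})\le D$. Then
$$
\E|X(x_k)-X(x_0)|\le\E\sum_{n<k}\rho_n(x_n,x_{n+1})+\frac D{32}.
$$
\end{lem}
\begin{proof}
The $n$-th increment is at most $\rho_n(x_n,x_{n+1})$ plus the sum of the variables $(|X(y)-X(z)|-\rho_n(y,z))_+$ over all values $(y,z)$ of the pair. Each of these has mean at most $D/N_{n+4}$, and $\sum_nN_{n+1}^5/N_{n+4}=\sum_n2^{-6\cdot2^n}\le1/32$.
\end{proof}

We define the \textit{local entropy numbers} by $\ell_0(u,t)=e_{0,t}$ and
$$
\ell_n(u,t)=\sup_{A}\Big(e_{n,t}(A)-\frac14\diam(A,\rho_{n-1,t})\Big),\qquad n\ge1,
$$
where $A$ runs over the finite subsets of $U$ that contain $u$. Since $0\le\ell_n(u,t)\le e_{n,t}$, our first main result contains Theorem \ref{old}.

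\begin{thm}\label{local}
For $\tau\ge4$,
$$
\E\sup_{x,y\in U\times T}|X(x)-X(y)|\le9\Big(\gamma^\tau_{X,U}(T)+\sup_{u\in U,\,t\in T}\sum_{n\ge0}\ell_n(u,t)\Big).
$$
\end{thm}
\begin{proof}
Take an admissible sequence $(\mathcal C_n)$ for $T$ and write
\begin{equation}\label{Gamma}
\delta_n(t)=\diam(C_n(t),\rho_{n,U}),\qquad\Gamma=\sup_t\sum_n\delta_n(t).
\end{equation}
Let $L=\sup_{u,t}\sum_n\ell_n(u,t)$. We may assume that $\Gamma$ and $L$ are finite. Fix finite sets $U_0\subset U$ and $T_0\subset T$. We construct nested partitions $\mathcal A_n$ of $U_0\times T_0$ into rectangles, and put $D_n(x)=\diam(A_n(x),\rho_n)$. The partition $\mathcal A_0$ is trivial. Passing through the fibre at $t$ gives $D_0(u,t)\le2\delta_0(t)+2\ell_0(u,t)$.

Given $\mathcal A_{n-1}$, intersect its cells with the sets $U\times Q$, $Q\in\mathcal C_n$. For each resulting rectangle $B\times Q'$ choose $s\in Q'$ which minimizes $e_{n,s}(B)$. Split $B$ into at most $N_n$ sets $B'$ of $\rho_{n,s}$-diameter at most $2e_{n,s}(B)$. The rectangles $B'\times Q'$ form $\mathcal A_n$. Thus $|\mathcal A_n|\le(N_0\cdots N_n)^2\le N_n^4$.

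Let $x=(u,t)\in B'\times Q'$. Passing through the fibre at $s$ and using the choice of $s$, we get $D_n(x)\le2\delta_n(t)+2e_{n,t}(B)$. Now $u\in B$ and $B\times\{t\}\subset A_{n-1}(x)$, so
$$
D_n(x)\le2\delta_n(t)+2\ell_n(x)+\tfrac12D_{n-1}(x).
$$
Summing over a finite range of $n$ and absorbing the last term, we obtain $\sum_nD_n(x)\le D:=4(\Gamma+L)$.

Choose a point in every cell, and let $\pi_n(x)$ be the one in $A_n(x)$. Then $\rho_0(x,\pi_n(x))\le D_n(x)\to0$. The set is finite, so for some $k$ we have $X(x)=X(\pi_k(x))$ almost surely for all $x$. Apply Lemma \ref{chain} to $x_n=\pi_n(x^*)$, where $x^*$ maximizes $|X(x)-X(\pi_0(x))|$. Since $\pi_0$ is constant,
$$
\E\max_{x,y\in U_0\times T_0}|X(x)-X(y)|\le2\cdot\tfrac{33}{32}D\le9(\Gamma+L).
$$
It remains to optimize over $(\mathcal C_n)$.
\end{proof}

We turn to linear processes. Let $2\le p<\infty$. A real Banach space $F\ne\{0\}$ is \textit{$p$-uniformly convex} with constant $\eta>0$ if
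\begin{equation}\label{uc}
\Big\|\frac{v+w}2\Big\|^p\le\frac{\|v\|^p+\|w\|^p}2-\eta\|v-w\|^p,\qquad v,w\in F.
\end{equation}
Necessarily $\eta\le2^{-p}$. Hilbert spaces satisfy (\ref{uc}) with $p=2$ and $\eta=1/4$, and $L^r$, $1<r<\infty$, satisfies it with $p=\max(2,r)$. Let $\xi$ be a random vector with finitely many values. Taking $v=\xi$, $w=\E\xi$ and using Jensen's inequality gives the estimate which underlies Pisier's martingale inequalities \cite{Pis}:
\begin{equation}\label{var}
2\eta\,\E\|\xi-\E\xi\|^p\le\E\|\xi\|^p-\|\E\xi\|^p.
\end{equation}
Our second main result is the following.

\begin{thm}\label{convex}
Let $U$ be the unit ball of a space $F$ satisfying (\ref{uc}), and let $X(u,t)$, $u\in F$, $t\in T$, be linear in $u$. For $\tau\ge4$,
$$
\E\sup_{x,y\in U\times T}|X(x)-X(y)|\le3\gamma^\tau_{X,U}(T)+C\eta^{-1/p}\sup_{t\in T}\Big(\sum_{n\ge0}e_{n,t}^{p'}\Big)^{1/p'}.
$$
\end{thm}
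\begin{proof}
We chain along conditional expectations of the maximizer. The use of its law goes back to Fernique, and the first step is an energy increment argument, familiar from regularity lemmas.

By monotonicity we may take $q_n=\bar q_n$. Then $\rho_{n,t}(u,v)=\|u-v\|_{n,t}$ for a seminorm $\|\cdot\|_{n,t}$. Keep the notation (\ref{Gamma}), let $M=\sup_t(\sum_ne_{n,t}^{p'})^{1/p'}$, and assume that $\Gamma$ and $M$ are finite. Let $(\xi,\zeta)$ be a random point at which $|X|$ attains its maximum on a finite set $U_0\times T_0$. Let $\Omega$ be the support of its law, equipped with that law. We identify a function on $\Omega$ with its value at $(\xi,\zeta)$. For a partition $\mathcal P$ of $\Omega$ put $\xi_{\mathcal P}=\E(\xi\mid\mathcal P)$; this vector lies in $U$.
\smallskip

\noindent
\textit{Step 1: reference points.} Let
$$
a_n=\max\{\E\|\xi_{\mathcal P}\|^p:\ |\mathcal P|\le N_n\},
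$$
let $\mathcal H_n$ attain this maximum, and put $h_n=\xi_{\mathcal H_n}$. Clearly $0\le a_n\le a_{n+1}\le1$. Using (\ref{var}) on each cell of $\mathcal H_n$ we get
\begin{equation}\label{energy}
2\eta\,\E\|\xi_{\mathcal P}-h_n\|^p\le a_{n+4}-a_n
\quad\text{if $\mathcal P$ refines $\mathcal H_n$ and $|\mathcal P|\le N_{n+4}$.}
\end{equation}
Let $\mathcal B_n$ be the partition generated by $\mathcal H_0,\ldots,\mathcal H_n$ and $C_n(\zeta)$. These partitions are nested and $|\mathcal B_n|\le N_n^3$. In each nonempty set $Q\cap T_0$, $Q\in\mathcal C_n$, choose a point $t$ which minimizes $e_{n,t}$, and let $t_n$ be the point chosen in $C_n(\zeta)$. Then $h_n$ and $t_n$ are constant on the cells of $\mathcal B_n$, and $e_{n,t_n}\le e_{n,\zeta}$.
\smallskip

\noindent
\textit{Step 2: backward construction.} Take $k\ge1$ with $N_k\ge|\Omega|$ and let $\mathcal A_k$ be the partition into singletons. For $n=k-1,\ldots,0$ we construct a partition $\mathcal A_n$ which refines $\mathcal B_n$, is refined by $\mathcal A_{n+1}$, and has at most $N_n^5$ cells. We write $m_n=\xi_{\mathcal A_n}$.

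Suppose that $\mathcal A_{n+1}$ is known and put $y_n=m_{n+1}-h_n$. This vector is constant on the cells of $\mathcal A_{n+1}$, and $\|y_n\|\le2$. Let $r_n$ be the least number of the form $2j/N_n$, $1\le j\le N_n$, with $r_n\ge\|y_n\|$. Split each cell of $\mathcal B_n$ according to the value of $r_n$. On each piece $y_n/r_n$ takes finitely many values in $U$. By grouping these values we split the piece into at most $N_n$ parts, on each of which the range of $y_n$ has $\|\cdot\|_{n,t_n}$-diameter at most $2r_ne_{n,t_n}$. These parts form $\mathcal A_n$, which has the required properties.

On a cell of $\mathcal A_n$ the vector $h_n$ is constant and $m_n$ is an average of the values of $m_{n+1}$. Therefore
\begin{equation}\label{incr}
\|m_{n+1}-m_n\|_{n,t_n}\le2r_ne_{n,\zeta}.
\end{equation}
Since $N_{n+1}^5\le N_{n+4}$, we may use (\ref{energy}) with $\mathcal P=\mathcal A_{n+1}$. The sum telescopes and gives $\E\sum_{n<k}\|y_n\|^p\le2/\eta$. As $r_n\le\|y_n\|+2/N_n$, the inequalities of H\"older and Jensen yield
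\begin{equation}\label{holder}
\E\sum_{n<k}r_ne_{n,\zeta}\le(2/\eta)^{1/p}M+3M.
\end{equation}

\noindent
\textit{Step 3: chaining.} Put $x_n=(m_n,t_n)$ for $n<k$, and $x_k=(m_k,\zeta)=(\xi,\zeta)$. The pair $(x_n,x_{n+1})$ is constant on the cells of $\mathcal A_{n+1}$, and both second coordinates lie in $C_n(\zeta)$. By (\ref{incr}),
$$
\rho_n(x_n,x_{n+1})\le2r_ne_{n,\zeta}+\delta_n(\zeta)\le4M+\Gamma.
$$
The point $x_0$ is not random and $X(0,t_0)=0$, so $\E|X(x_0)|\le2\|m_0\|_{0,t_0}\le4M$. Lemma \ref{chain} and (\ref{holder}) now give
$$
\E\max_{U_0\times T_0}|X|=\E|X(x_k)|\le\tfrac{33}{32}\Gamma+C\eta^{-1/p}M.
$$
We double this bound and optimize over $(\mathcal C_n)$.
\end{proof}

The next two sections contain the converses to these theorems.

\section{Gaussian case}

In this section index sets are finite and $G(u,t)$ is a centred real Gaussian process with distance $d(x,y)=\|G(x)-G(y)\|_2$. We define $d_t$ and $d_U$ from $d$ as $\rho_{n,t}$ and $\rho_{n,U}$ were defined from $\rho_n$. When $(U,d_t)$ is treated as a metric space, points at distance zero are identified. Recall that
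$$
\gamma_\alpha(S,d)=\inf\sup_{s\in S}\sum_{n\ge0}2^{n/\alpha}\diam(C_n(s),d),
$$
and that by Talagrand's theorem \cite[Theorem 2.4.1]{Tal} the expected maximum of a centred Gaussian process is comparable to $\gamma_2$ of its index set. An equivalent definition uses distances to sets of at most $N_n$ points in place of diameters of cells.

For a finite metric space $S$ let
$$
\Lambda_R(S)=\max_{u\in S}\int_0^\infty\sqrt{\log N(B(u,Rr),r)}\,dr,\qquad\Lambda=\Lambda_{16}.
$$
All balls are closed and have centres in $S$.

\begin{cor}\label{gauss}
We have $\E\max_{U\times T}G\le C\big(\gamma_2(T,d_U)+\max_t\Lambda(U,d_t)\big)$.
\end{cor}
\begin{proof}
Apply Theorem \ref{local} with $\tau=4$ and $\rho_n=8\cdot2^{n/2}d$. Fix $(u,t)$ and work in $(U,d_t)$. If $d_t(v,w)=s$, then $N(B(v,16r),r)\ge2$ for $s/16<r<s/2$. Hence $\ell_0(u,t)\le C\Lambda(U,d_t)$.

For each $n\ge1$ with $\ell_n(u,t)>0$ take any set $A_n\ni u$ for which the expression defining $\ell_n(u,t)$ is positive. Write $e_{n,t}(A_n)=8\cdot2^{n/2}s_n$. Positivity gives $\diam(A_n,d_t)<4\sqrt2s_n$. For $r\in I_n=(s_n/2,s_n)$ we thus have $A_n\subset B(u,16r)$ and $N(B(u,16r),r)>N_n$. A geometric sum is comparable to its largest term, so
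$$
\sum_n2^{n/2}1_{I_n}(r)\le C\sqrt{\log N(B(u,16r),r)}.
$$
Integrating, and then taking the supremum over the sets $A_n$, we obtain $\sum_{n\ge1}\ell_n(u,t)\le C\Lambda(U,d_t)$.
\end{proof}

A \textit{$D$-embedding} of $(S',d')$ into $(S,d)$ is a map $\varphi$ with $d'(v,w)/D\le d(\varphi(v),\varphi(w))\le Dd'(v,w)$. The following construction produces the integral $\Lambda(S)$ from fibres which embed into $S$, at almost no cost in $T$.

\begin{prop}\label{tree}
For every finite metric space $S$ with $|S|\ge2$ and every integer $k\ge6$ there is a Gaussian process on a finite set $U\times T$ such that each $(U,d_t)$ has a $64$-embedding into $S$ and
$$
\E\max G\ge\frac ck\Lambda(S),\qquad\gamma_2(T,d_U)\le C2^{-k}\,\E\max G.
$$
\end{prop}
\begin{proof}
Let $o\in S$ attain the maximum in $\Lambda(S)$. For $j\in\mathbb Z$ choose $r\in(2^{-j},2^{1-j}]$ which maximizes $N(B(o,16r),r)$. Let $P_j$ be a maximal subset of $B(o,16r)$ which contains $o$ and has mutual distances greater than $r$. It is an $r$-net of that ball, so $\Lambda(S)\le\sum_j2^{-j}\sqrt{\log|P_j|}$.

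Keep the residue class of $j$ modulo $k$ with the largest sum. Let $j_1<\cdots<j_m$ be its elements with $|P_j|\ge2$, and put $a_l=2^{-j_l}$, $M_l=|P_{j_l}|$, and $a_l=0$ for $l>m$. Then
$$
H:=\sum_{l\le m}a_l\sqrt{\log M_l}\ge\Lambda(S)/k,\qquad a_{l+1}\le2^{-k}a_l.
$$
Let $U=T=\prod_{l\le m}\{1,\ldots,M_l\}$ and write $u|l=(u_1,\ldots,u_l)$. With independent standard Gaussian variables indexed by such initial segments, define
$$
G(u,t)=\sum_{l=1}^ma_l\,g_{u|l}\,1_{\{u|(l-1)=t|(l-1)\}}.
$$
Take $t=u$ and choose $u_1,u_2,\ldots$ successively so as to maximize $g_{u|l}$. This shows that $\E\max G\ge cH$.

If $s|i=t|i$, then the first $i+1$ terms of $G(u,s)$ and $G(u,t)$ agree, so $d_U(s,t)\le2a_{i+2}$. Hence $T$ is covered by $M_1\cdots M_i$ balls of radius $2a_{i+2}$, for every $0\le i\le m$. Dudley's bound gives
$$
\gamma_2(T,d_U)\le C\sum_{i=1}^ma_{i+1}\sum_{l\le i}\sqrt{\log M_l}\le C2^{-k}H.
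$$

It remains to embed the fibre at $t$. For $u\ne t$ the variable $G(u,t)$ depends only on the pair $(l,u_l)$, where $l$ is the first index with $u_l\ne t_l$. Call $l$ the level of $u$, and give $t$ the level $m$. Send $t$ to $o$, and send the $M_l-1$ pairs of level $l$ bijectively onto $P_{j_l}\setminus\{o\}$.

Consider two distinct points of the fibre, of levels $l\le l'$. Their $d_t$-distance lies in $[a_l,2a_l]$. If $l=l'$, the distance between their images lies in $(a_l,64a_l]$. If $l<l'$, the distance from the first image to $o$ lies in $(a_l,32a_l]$, while the second image is within $32a_{l'}\le a_l/2$ of $o$. In both cases the images are at a distance between $a_l/2$ and $64a_l$.
\end{proof}

Let $\Phi$ assign a number in $[0,\infty)$ to every finite metric space. We call $\Phi$ \textit{stable} if for each $D\ge1$ there is $K(D)$ such that $\Phi(S')\le K(D)\Phi(S)$ whenever $S'$ has a $D$-embedding into $S$. Dudley's integral and $\gamma_2$ are stable.

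\begin{thm}\label{char}
For a stable functional $\Phi$ the following are equivalent.
\begin{enumerate}
\item[(i)] There is $K$ such that all centred Gaussian processes on finite products satisfy
$\E\max G\le K\big(\gamma_2(T,d_U)+\max_t\Phi(U,d_t)\big)$.
\item[(ii)] There is $K'$ such that $\Lambda(S)\le K'\Phi(S)$ for every finite metric space $S$.
\end{enumerate}
\end{thm}
\begin{proof}
Corollary \ref{gauss} shows that (ii) implies (i). Conversely, use Proposition \ref{tree} with $k$ so large that $CK2^{-k}\le1/2$. The first term in (i) is then absorbed by the left-hand side, and
$c\Lambda(S)/k\le\E\max G\le2K\,K(64)\,\Phi(S)$.
\end{proof}

We do not assert that $\Lambda$ itself is stable. However, there are stable functionals satisfying (ii) which are much smaller than Dudley's integral. Pulling back a cover through a $D$-embedding gives $\Lambda_R(S')\le2D\Lambda_{2D^2R}(S)$. Hence $\Phi_0=\sup_{R\ge16}\Lambda_R/R$ is stable, and it satisfies (ii). Now take orthonormal vectors $f_j,f_{j,i}$ and let
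$$
S=\bigcup_{j=1}^mS_j,\qquad S_j=\{j^{-1}f_j+2^{-j/2}f_{j,i}:\ 1\le i\le N_j\}.
$$
Dudley's integral of $S$ is at least $cm$, while that of each $S_j$ is at most $C$. Choose $j_R\le C\log R$ such that $2^{j/2}\ge2Rj$ for $j\ge j_R$, and let $u\in S_l$. If $B(u,Rr)$ meets $S_j$ with $j\ne l$ and $j\ge j_R$, then $r\ge1/(Rj)\ge\diam S_j$. Moreover, all the sets $S_j$ with $j\ge6/r$ fit into one ball of radius $r$. Thus
$$
N(B(u,Rr),r)\le1+\frac6r+N(S_l,r)+\sum_{j<j_R,\ j\le m}N(S_j,r).
$$
Integration over $r\le6$ gives $\Lambda_R(S)\le C\log R$. So $\Phi_0(S)\le C$ for all $m$.
\smallskip

\noindent
We next determine the cost of using the expected suprema of the fibres. Let $K(\lambda,N)$ be the least $K$ such that
$$
\E\max_{U\times T}G\le\lambda\gamma_2(T,d_U)+K\max_{t\in T}\E\max_{u\in U}G(u,t)
$$
for all centred Gaussian processes with $|U|\le N$ and $T$ finite.

\begin{thm}\label{loss}
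There is an absolute constant $\lambda_0$ such that for $\lambda\ge\lambda_0$ and $N\ge16$,
$$
K(\lambda,N)\sim1+\frac{\log\log N}{\log\lambda}.
$$
\end{thm}
\begin{proof}
For the upper bound let $m$ be the least integer with $N_m\ge N$, and let $M=\max_t\E\max_uG(u,t)$. Choose sets $T_n\subset T$ and $U_{n,t}\subset U$ of at most $N_n$ points such that, for all $u$ and $t$,
$$
\sum_n2^{n/2}d_U(t,T_n)\le C\gamma_2(T,d_U),\qquad\sum_n2^{n/2}d_t(u,U_{n,t})\le CM,
$$
and $U_{n,t}=U$ for $n\ge m$. Fix $k\ge1$. Put $n'=k\lfloor n/k\rfloor$ for $n<m$, and $n'=n$ otherwise. The set $W_n=\{(v,s):s\in T_{n'},\ v\in U_{n,s}\}$ has at most $N_n^2$ points. If $s\in T_{n'}$ is a fixed nearest point to $t$, then
$$
d((u,t),W_n)\le d_U(t,T_{n'})+d_s(u,U_{n,s}).
$$
The point $s$ does not change within each of the $\lceil m/k\rceil$ blocks of indices below $m$. Summing with weights $2^{n/2}$ and shifting the index by one, we get
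$$
\E\max G\le C2^{k/2}\gamma_2(T,d_U)+C(1+m/k)M.
$$
Take the largest $k$ with $C2^{k/2}\le\lambda$.

For the lower bound, $K(\lambda,N)\ge1$ because $T$ may be a point. Next consider
$$
S=\{0\}\cup\{2^{-j}f_{j,i}:\ 1\le j\le m,\ 1\le i\le2^{4^j}\}.
$$
A union bound shows that the canonical Gaussian process on $S$ has expected maximum at most $C$, so $\gamma_2(S)\le C$. For $2^{-j-2}<r<2^{-j-1}$ we have $N(B(0,16r),r)\ge2^{4^j}$, so $\Lambda(S)\ge cm$. Use Proposition \ref{tree} with $k\sim\log\lambda$ such that $C\lambda2^{-k}\le1/2$. Each fibre has $\gamma_2$ at most $64\gamma_2(S)$, and therefore $K(\lambda,|U|)\ge cm/\log\lambda$. In that construction only the sets $P_j$ with $1\le j\le m+6$ can have more than one point. Hence $|U|\le|S|^{m+6}$ and $\log\log|U|\le Cm$. For large $N$ we may thus take $m\sim\log\log N$.
\end{proof}

\section{Bernoulli case}

The obstruction in Proposition \ref{tree} already occurs for canonical processes with bounded multipliers. In particular the Bernoulli form of (\ref{fer}) does not extend from characters to arbitrary bounded sets $U$.

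\begin{prop}
For every $m$ there are finite sets $I$, $U\subset\{-1,0,1\}^I$ and $0\in T\subset\mathbb R^I$ such that $X(u,t)=\sum_iu_it_i\varepsilon_i$ satisfies
$$
\E\max_t\Big|\sum_it_i\varepsilon_i\Big|\le1,\qquad\max_t\E\max_u|X(u,t)|\le2,\qquad\max_{u,t}X(u,t)=m.
$$
\end{prop}
\begin{proof}
Let $V=\prod_{j\le m}\{-1,1\}^{n_j}$, where the integers $n_j$ grow so fast that
\begin{equation}\label{fast}
\sum_{j\le m}\Big(\frac{2(1+n_1+\cdots+n_{j-1})}{n_j}\Big)^{1/2}\le1.
\end{equation}
Let $I$ consist of the pairs $(v|(j-1),l)$ with $v\in V$, $j\le m$ and $l\le n_j$. For $v\in V$, let $u^v$ and $t^v$ take the values $v_j(l)$ and $1/n_j$ at $(v|(j-1),l)$, and vanish elsewhere. Put $U=\{u^v\}$ and $T=\{t^v\}\cup\{0\}$.

The first claim follows from (\ref{fast}) and the subgaussian maximal inequality at each level $j$. For the second, fix $w\in V$. In $X(u^v,t^w)$ the levels before the first disagreement of $v$ and $w$ contribute what they do in $X(u^w,t^w)$. The level of disagreement contributes at most $1$ in absolute value, and later levels contribute nothing. So $\E\max_v|X(u^v,t^w)|\le1+\sum_jn_j^{-1/2}\le2$. Finally $X\le m$, and the recursive choice $v_j(l)=\varepsilon_{(v|(j-1),l)}$ gives $X(u^v,t^v)=m$.
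\end{proof}

Rapidly growing blocks of signs also give the converse to Theorem \ref{convex}. We use Pisier's renorming theorem \cite{Pis}: a space $F$ has an equivalent $p$-uniformly convex norm if and only if there is $K$ such that
\begin{equation}\label{mtype}
\Big(\E\Big\|\sum_{j\le m}\varepsilon_jv_j\Big\|^{p'}\Big)^{1/p'}\le K\Big(\sum_{j\le m}\E\|v_j\|^{p'}\Big)^{1/p'}
\end{equation}
for all $m$ and all $F^*$-valued functions $v_j=v_j(\varepsilon_1,\ldots,\varepsilon_{j-1})$.

\begin{thm}\label{converse}
Let $2\le p<\infty$, let $F\neq\{0\}$ be a real Banach space, and let $U$ be the unit ball of $\ell^p(F)$. Take $\tau=4$ and $q_n=\bar q_n$. The following are equivalent.
\begin{enumerate}
\item[(i)] $F$ has an equivalent $p$-uniformly convex norm.
\item[(ii)] There is $K$ such that for every $T$ and every process $X$ linear in $u$,
$$
\E\sup_{x,y\in U\times T}|X(x)-X(y)|\le K\Big(\gamma^4_{X,U}(T)+\sup_t\Big(\sum_ne_{n,t}^{p'}\Big)^{1/p'}\Big).
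$$
\end{enumerate}
\end{thm}
\begin{proof}
Inequality (\ref{uc}) passes from $F$ to $\ell^p(F)$ by summation. An equivalent norm changes the quantities in (ii) by bounded factors. So (i) implies (ii) by Theorem \ref{convex}.

Assume (ii), take $v_1,\ldots,v_m$ as in (\ref{mtype}), and put $b_j=(\E\|v_j\|^{p'})^{1/p'}$. Let $n_j=2^{k_j}$ with $1\le k_1<\cdots<k_m$, and give $\Omega=\prod_j\{1,\ldots,n_j\}$ the uniform probability. The space $L^p(\Omega;F)$ is isometric to the span of the first $|\Omega|$ coordinates of $\ell^p(F)$. Hence (ii) also holds for its unit ball, which we now call $U$.

Let $T=\prod_jT_j$, where $T_j$ is the set of vectors in $\{-1,1\}^{n_j}$ with sum zero. For each $t\in T$ the functions $t_j(\omega_j)$ are independent symmetric signs on $\Omega$. Put $v_j^t(\omega)=v_j(t_1(\omega_1),\ldots,t_{j-1}(\omega_{j-1}))$. With $\sigma$ uniformly distributed on $T$, define
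$$
X(u,t)=\sum_{j\le m}\int_\Omega\sigma_j(\omega_j)\langle v_j^t(\omega),u(\omega)\rangle\,d\omega=\sum_{j\le m}\langle\sigma_j,A_{j,t}u\rangle,
$$
where $A_{j,t}u\in\mathbb R^{n_j}$ has coordinates $\int_{\{\omega_j=l\}}\langle v_j^t,u\rangle\,d\omega$. For every value of $\sigma$, the supremum of $X(u,\sigma)$ over $U$ equals the left-hand side of (\ref{mtype}). It remains to estimate the two terms in (ii).

The function $v_j^t$ does not depend on $\omega_j$. So for $u\in U$ H\"older's inequality gives $\|A_{j,t}u\|_p\le b_jn_j^{-1/p'}$, whence
\begin{equation}\label{ball}
\|A_{j,t}u\|_2\le b_jn_j^{-1/2}.
\end{equation}
One can generate $\sigma_j$ by pairing the coordinates at random and giving the pairs independent signs $(\varepsilon,-\varepsilon)$. By Khintchine's inequality,
$$
\rho_n((u,t),(w,s))\le C2^{n/2}\sum_j\|A_{j,t}u-A_{j,s}w\|_2.
$$
Let $\mathcal C_n$ fix the first $i$ components of $t$, where $i\le m$ is the largest index with $n_1+\cdots+n_i\le2^n$. As $A_{j,t}$ depends only on $t_1,\ldots,t_{j-1}$, we obtain
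$$
\gamma^4_{X,U}(T)\le C\sum_jb_j\Big(\frac{n_1+\cdots+n_{j-1}}{n_j}\Big)^{1/2}.
$$
This is as small as we wish when the $k_j$ grow fast enough.

To estimate $e_{n,t}$, put $z_j=(2^n/n_j)^{1/2}$. By (\ref{ball}), a block with $z_j<1$ contributes at most $Cb_jz_j$ to any distance $\rho_{n,t}$. If $z_j\ge1$, the volume bound covers the ball in (\ref{ball}) by at most $2^{n_jz_j/4}$ balls of radius $3\cdot2^{-z_j/4}b_jn_j^{-1/2}$. Within one such ball the block contributes at most $Cb_jz_j2^{-z_j/4}\le Cb_j/z_j$. The product of these covers has at most $N_n$ elements, because
$$
\sum_{z_j\ge1}n_jz_j/4=2^{n-2}\sum_{z_j\ge1}z_j^{-1}\le2^n
$$
and the sum is empty for $n=0$. Therefore $e_{n,t}\le C\sum_jb_j2^{-|n-k_j|/2}$. Young's convolution inequality gives $(\sum_ne_{n,t}^{p'})^{1/p'}\le C(\sum_jb_j^{p'})^{1/p'}$. Thus (ii) implies (\ref{mtype}), and (i) follows.
\end{proof}

\section{Applications}

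Let $Z_t$, $t\in T$, be random vectors in a real Hilbert space with unit ball $U$. Then $\sup_t\|Z_t\|$ is the supremum of the linear process $\langle u,Z_t\rangle$ over $U\times T$. In this situation, in contrast with Theorem \ref{loss}, the entropy sum can be replaced by the chaining functional of the fibre,
$$
\gamma^{\tau+1}_{X,t}(U)=\inf\sup_{u\in U}\sum_{n\ge0}\diam(A_n(u),\rho_{n+1,t}),
$$
where the infimum is over admissible sequences of partitions of $U$.

\begin{cor}\label{hilbert}
Let $U$ be the unit ball of a real Hilbert space and let $X$ be linear in $u$. For $\tau\ge4$,
$$
\E\sup_{x,y\in U\times T}|X(x)-X(y)|\le3\gamma^\tau_{X,U}(T)+C\sup_{t\in T}\gamma^{\tau+1}_{X,t}(U).
$$
\end{cor}
\begin{proof}
We may take $q_n=\bar q_n$, so that the $\rho_{n,t}$ come from seminorms. By Theorem \ref{convex} it suffices to show that $(\sum_ne_{n,t}^2)^{1/2}\le5\gamma^{\tau+1}_{X,t}(U)$. Clearly $e_{0,t}\le\gamma^{\tau+1}_{X,t}(U)$.

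Let $J$ be a finite nonempty set of indices $n\ge1$ with $e_{n,t}>0$. For $n\in J$ choose $0<s_n<e_{n,t}$ and $N_n$ points of $U$ at mutual $\rho_{n,t}$-distances greater than $s_n$. Let $z_n$ be independent, uniform on these sets, and independent of the signs $\varepsilon_n$. Put
$$
s=\Big(\sum_{n\in J}s_n^2\Big)^{1/2},\qquad z=\frac1{2s}\sum_{n\in J}\varepsilon_ns_nz_n.
$$
Then $\E\|z\|^2\le1/4$, so $z\in U$ with probability at least $3/4$. Given all the variables except $z_n$, the point $z$ is uniform on $N_n$ points at mutual $\rho_{n,t}$-distances greater than $s_n^2/(2s)$. Take any admissible sequence $(\mathcal A_n)$ for $U$. At most $N_{n-1}\le N_n/4$ of these points lie in cells of $\mathcal A_{n-1}$ of diameter at most $s_n^2/(2s)$. Hence
$$
\E\,1_{\{z\in U\}}\sum_{n\in J}\diam(A_{n-1}(z),\rho_{n,t})\ge\sum_{n\in J}\frac{s_n^2}{4s}=\frac s4.
$$
So $s\le4\gamma^{\tau+1}_{X,t}(U)$, and we take the supremum over $J$ and the $s_n$.
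\end{proof}

For $Z_A=Ag$, with $g$ standard Gaussian and $A$ in a set $\mathcal M$ of matrices, this gives the estimate
$$
\E\sup_{A\in\mathcal M}\|Ag\|_2\le C\big(\gamma_2(\mathcal M,\|\cdot\|_{\rm op})+\sup_{A\in\mathcal M}\|A\|_{\rm HS}\big)
$$
known from \cite{KMR}. Theorem \ref{old} does not give it, since Dudley's bound for an ellipsoid may exceed the Hilbert--Schmidt norm by an arbitrarily large factor \cite[Section 2.5]{Tal}.
\smallskip

\noindent
We end with a non-Gaussian example. Let $\|Y\|_{\psi_1}=\inf\{a>0:\E e^{|Y|/a}\le2\}$.

\begin{cor}
Let $X_1,\ldots,X_N$ be independent, and let $\mathcal F$ be a countable class of real measurable functions with distances $d_1,d_2$ such that
$$
\mathbf P\big(|(f-h)(X_i)|>d_1(f,h)r+d_2(f,h)\sqrt r\big)\le2e^{-r}
$$
for all $f,h\in\mathcal F$, $i\le N$ and $r>0$. Then
$$
\E\sup_{f\in\mathcal F}\Big(\sum_{i\le N}f(X_i)^2\Big)^{1/2}\le C\Big(\gamma_1(\mathcal F,d_1)+\gamma_2(\mathcal F,d_2)+\sup_{f\in\mathcal F}\Big(\sum_{i\le N}\|f(X_i)\|_{\psi_1}^2\Big)^{1/2}\Big).
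$$
\end{cor}
\begin{proof}
Assume that the right-hand side is finite. Apply Corollary \ref{hilbert}, with $\tau=4$ and $q_n=\bar q_n$, to $X(u,f)=\sum_iu_i\varepsilon_if(X_i)$ on the Euclidean ball $U$ of $\mathbb R^N$, the signs being independent of the $X_i$. The variable $|(f-h)(X_i)|$ is stochastically dominated by $d_1(f,h)(1+Y_i)+d_2(f,h)\sqrt{1+Y_i}$, where $Y_i$ is standard exponential. The contraction principle and the usual moment bounds for subexponential and subgaussian sums give
$$
\rho_{n,U}\le C(2^nd_1+2^{n/2}d_2).
$$
Intersecting two admissible sequences and shifting the index by one, we get $\gamma^4_{X,U}(\mathcal F)\le C(\gamma_1(\mathcal F,d_1)+\gamma_2(\mathcal F,d_2))$.

Fix $f$, let $a_i=\|f(X_i)\|_{\psi_1}$, and write $au=(a_iu_i)_i$. Bernstein's inequality gives
$$
\rho_{n+1,f}(u,v)\le C\big(2^n\|a(u-v)\|_\infty+2^{n/2}\|a(u-v)\|_2\big).
$$
Talagrand \cite{Tal94} proved that $\gamma_1(S,\|\cdot\|_\infty)+\gamma_2(S,\|\cdot\|_2)\le C\,\E\sup_{s\in S}\sum_is_i\xi_i$ for every $S\subset\mathbb R^N$, where the $\xi_i$ are independent symmetric standard exponential variables. For $S=aU$ this yields
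$$
\gamma^5_{X,f}(U)\le C\,\E\Big(\sum_ia_i^2\xi_i^2\Big)^{1/2}\le C\|a\|_2,
$$
which completes the proof.
\end{proof}

If $0\in\mathcal F$, the last term is at most $C\sqrt N(\diam(\mathcal F,d_1)+\diam(\mathcal F,d_2))$. We then recover the Mendelson--Paouris inequality \cite{MP} in the form given in \cite[Theorem 5.2]{Bed}. The present bound is smaller when each $f$ is large on only a few of the $X_i$, even if these indices vary with $f$.

\end{document}
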